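# The Minimax Cost of Multifidelity Variance and Sensitivity Index Estimation under Mean-Square Error and Moment Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multifidelity estimators of variance and Sobol' indices are often managed using only second-order information about the low-fidelity models. This work determines what such information can guarantee. We assume known bounds on the surrogates' mean-square errors and on a $p$th central moment of the high-fidelity output, $p>2$. For any number of models, we find the least worst-case expected cost of estimating the variance or one main or total effect variance, up to factors in cost and error that depend only on $p$. The lower bound covers all adaptive randomized algorithms. It is attained by clipping the surrogates and using a cheap model to select where expensive models are run. If model accuracy $t$ costs $t^{-\gamma}$, the optimal cost exponent is $\max\{2,\gamma,2+\gamma/2-\theta\}$, where $\theta=(p-4)/(p-2)$. For $p\ge4$, estimators that are unbiased for a fixed finest model need exponent at least $2+\gamma-2\theta$. We also examine the reuse of the mean-optimal allocation for variance estimation. For two standardized models with bounded $p$th moments, $p\ge4$, it retains the order of the plain Monte Carlo guarantee as the correlation tends to one if and only if $p\ge6$.

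## 1. Introduction

Variance-based sensitivity analysis of an expensive simulation requires many model runs, and cheaper surrogates can take over much of this work. For the mean, the savings of the multifidelity Monte Carlo (MFMC) method are determined by the models' costs and correlations [16]. Qian, Peherstorfer, O'Malley, Vesselinov, and Willcox [18] extended MFMC to the variance and to Sobol' indices. The error of their variance estimator depends on fourth-order statistics, which are hard to learn from a pilot sample. They therefore advise keeping the mean-optimal allocation, which needs only second-order statistics. We ask how well any method can do with second-order information about the surrogates.

Several related estimators exist. Bierig and Chernov [2] analyze multilevel Monte Carlo [7] for the variance using higher moments of the levels. Janon [10] and Mycek and De Lozzo [13] treat Sobol' indices. Weights and allocations tailored to higher-order statistics are developed in [6, 12, 19], and a recent application [3] points out that a surrogate can help the mean while harming the variance. These works analyze or optimize particular families of estimators. Lower bounds over all algorithms with accuracy-dependent costs are known for quadrature [5], but we know of none for the present problem.

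We show that the optimal cost for error $\varepsilon$ is a sum of two terms. The first is the usual multilevel cost of the mean. The second accounts for rare large outputs, and it involves models only down to accuracy $\sqrt\varepsilon$. A conventional telescoping estimator pays for these outputs down to accuracy $\varepsilon$, which can raise its cost by a power of $\varepsilon^{-1}$. The second term also limits every algorithm. Under a kurtosis bound, a surrogate of accuracy $\eta$ gives at most a constant worst-case speedup for errors well below $\eta^2$, even if it is free.

Our proofs use several established ideas. The estimator linearizes a quadratic functional, as in [1], and truncates heavy tails, as in [4]. It uses inverse probability weighting [9] with probabilities set by a cheap prediction, as in [17, 21]. The lower bound combines Bakhvalov's random-instance method (see [14]) with the change-of-measure argument used for bandits [11, 15]. The contribution is the matching pair of bounds, uniform over model costs and accuracies, and its consequences for the method of [18].

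Section 2 defines the problem. Section 3 proves the bounds and applies them to unbiased estimation and model management. Section 4 works out two examples, and section 5 concludes.

## 2. Setting

Subsection 2.1 recalls the quantities to be estimated. Subsection 2.2 specifies the models and algorithms.

**2.1. Variance and sensitivity indices.** Let $Z$ be uniform on $[0,1)^d$, and let $f$ be square-integrable. For $u\subseteq\mathcal I=\{1,\dots,d\}$, obtain $Z^u$ from $Z$ by independently redrawing the coordinates in $u$. Set

$$T_u(f)=\tfrac12\,\mathbb E\big[(f(Z)-f(Z^u))^2\big]\le \operatorname{Var}[f(Z)].\tag{1}$$

The variance, total effect variance, and main effect variance are

$$V=T_{\mathcal I},\qquad T_j=T_{\{j\}},\qquad V_j=T_{\mathcal I}-T_{\mathcal I\setminus\{j\}}.$$

The Sobol' indices are $s_j=V_j/V$ and $s_j^t=T_j/V$ [20]. Throughout, $j$ is fixed and $Q$ denotes any one of $V,V_j,T_j$.

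**2.2. Models, algorithms, and costs.** There are $K$ models $f^{(1)}=f,f^{(2)},\dots,f^{(K)}$. One evaluation of $f^{(k)}$ costs $w_k>0$. Fix $2<p<\infty$, $\kappa\ge1$, and accuracies $\eta_k\ge0$ with $\eta_1=0$.

**Definition 2.1.** *The class $\mathcal F$ consists of all tuples of square-integrable models satisfying*

$$\operatorname{Var}[f]\le1,\qquad \mathbb E|f-\mathbb Ef|^p\le\kappa,\qquad \operatorname{Var}[f-f^{(k)}]\le\eta_k^2\quad(1\le k\le K).$$

If $f^{(k)}$ has been multiplied by its MFMC control variate coefficient, then $\operatorname{Var}[f-f^{(k)}]=(1-\rho_{1,k}^2)V$, where $\rho_{1,k}$ is its correlation with $f$. Thus $\eta_k^2$ plays the role of $1-\rho_{1,k}^2$. We work with bounds because exact second-order statistics would already include $V$. No smoothness is assumed, and the surrogates need no moments beyond the second.

An algorithm $\mathcal A$ knows $p,\kappa,\eta_k,w_k$. It chooses models, points, and its stopping time using randomness and all earlier evaluations. We write $\operatorname{err}(\mathcal A)$ and $\operatorname{cost}(\mathcal A)$ for the suprema over $\mathcal F$ of its root mean-squared error and its expected evaluation cost. The letter $C$ denotes positive constants depending only on $p$.

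The cheapest way to reach accuracy $2^{-\ell}$ costs

$$c_\ell=\min\{w_k:\eta_k\le2^{-\ell}\},\qquad \ell\ge1,$$

which is nondecreasing in $\ell$. Let $\theta=(p-4)/(p-2)$, and let $\varepsilon=4^{-L}$ for an integer $L\ge1$.

**Definition 2.2.** *The mean cost factor and the tail cost factor are*

$$A_L=\Big(\sum_{\ell=1}^{2L}2^{-\ell}\sqrt{c_\ell}\Big)^2,\qquad
H_L=\begin{cases}\kappa^{1-\theta}\Big(\displaystyle\sum_{\ell=1}^{L}(4^{-\theta\ell}c_\ell)^{1/(1+\theta)}\Big)^{1+\theta},&p>4,\\[2mm] \kappa^{1-\theta}4^{-\theta L}c_L,&2<p\le4.\end{cases}$$

Both bounds below divide the moment bound $\kappa$ among the levels in the same proportions $\mu_1,\dots,\mu_L$. For $p>4$, let $\mu_\ell$ be proportional to $(4^{-\theta\ell}c_\ell)^{1/(1+\theta)}$, with sum one. For $p\le4$, let $\mu_L=1$ and let the others vanish. Define

$$t_\ell=(\kappa4^\ell\mu_\ell)^{1/(p-2)},\qquad t_*=(\kappa/\varepsilon)^{1/(p-2)}\ge1.$$

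Since $1-\theta=2/(p-2)$, substitution gives

$$4^{-\ell}t_\ell^2c_\ell=\mu_\ell^2H_L\quad(1\le\ell\le L),\qquad \varepsilon t_*^2c_L\le H_L.\tag{2}$$

## 3. Optimal multifidelity variance and sensitivity estimation

This section shows that $\varepsilon^{-2}(A_L+H_L)$ is the optimal cost for error of order $\varepsilon$. It then compares this cost with those of existing approaches.

**3.1. A clipped and screened estimator.** Fix $u$ and put $X=(f(Z)-f(Z^u))/\sqrt2$. Define $X_\ell$ in the same way from a model attaining $c_\ell$, using the same pair of inputs, and set $X_0=0$. Writing $\|\cdot\|$ for the $L^2$ norm, (1) and Minkowski's inequality give

$$\mathbb EX^2=T_u,\qquad \mathbb E|X|^p\le2^{p/2}\kappa,\qquad \|X-X_\ell\|\le2^{-\ell}\quad(\ell\ge0).$$

Let $[x]_t$ be the point of $[-t,t]$ nearest to $x$. The map $x\mapsto[x]_t^2$ is $2t$-Lipschitz, so

$$\big\|[X]_t^2-[X_\ell]_t^2\big\|\le2t\,2^{-\ell}.\tag{3}$$

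Set $Y=[X_L]_{t_*}$, and note that $\|Y\|\le3/2$. The first lemma shows that levels above $L$ are needed only to first order.

**Lemma 3.1.** *On $\mathcal F$,*

$$\Big|T_u-\mathbb EY^2-2\sum_{\ell=L+1}^{2L}\mathbb E[Y(X_\ell-X_{\ell-1})]\Big|\le C\varepsilon.\tag{4}$$

*Proof.* The expression inside the absolute value equals

$$2\mathbb E[Y(X-X_{2L})]+2\mathbb E[Y(X_L-Y)]+\|X-Y\|^2.$$

The first term is at most $3\varepsilon$ in absolute value. The moment bound gives

$$\mathbb E[X^2;|X|>t_*/2]\le C\kappa t_*^{2-p}=C\varepsilon.$$

Hence $\|X-Y\|\le\|X-[X]_{t_*}\|+\|X-X_L\|\le C\sqrt\varepsilon$, which bounds the third term. For the second, use $t(y-t/2)_+\le y^2/2$ to obtain

$$\begin{aligned}0\le Y(X_L-Y)&=t_*(|X_L|-t_*)_+\\&\le t_*(|X|-t_*/2)_++t_*(|X-X_L|-t_*/2)_+\\&\le\tfrac12X^2\mathbf 1_{\{|X|>t_*/2\}}+\tfrac12(X-X_L)^2.\end{aligned}$$

The expectation of the last line is at most $C\varepsilon$. ∎

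We estimate the two parts of this expansion separately.

**Lemma 3.2.** *There is an unbiased estimator of $\mathbb EY^2$ with variance at most $C\varepsilon^2$ and cost at most $4\varepsilon^{-2}H_L+4\sum_{\ell\le L}c_\ell$.*

*Proof.* Suppose first that $p\le4$. Then $\mathbb E\big([X]_{t_*}^4\big)\le t_*^{4-p}\mathbb E|X|^p\le Ct_*^2\varepsilon$, and (3) gives $\mathbb EY^4\le Ct_*^2\varepsilon$. Average $\lceil t_*^2/\varepsilon\rceil$ independent copies of $Y^2$. The cost bound follows from (2).

Now let $p>4$. Put $\mu_{L+1}=1/4$, so that the formula for $t_\ell$ gives $t_{L+1}=t_*\ge t_L$. For $\ell<L$, we have $4\mu_{\ell+1}/\mu_\ell\ge4^{1/(1+\theta)}\ge2$, and hence $t_{\ell+1}^{p-4}\ge2^\theta t_\ell^{p-4}$. Summing a geometric series and at most one further term yields

$$\sum_{\ell\le L+1:\ t_\ell<y}t_\ell^{p-4}\le Cy^{p-4}\qquad(y\ge0).\tag{5}$$

Define

$$G_\ell=[X_\ell]_{t_{\ell+1}}^2,\qquad n_\ell=\varepsilon^{-2}\kappa t_\ell^{4-p}=\varepsilon^{-2}4^{-\ell}t_\ell^2/\mu_\ell.$$

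Then $G_0=0$, $G_L=Y^2$, and $n_1\ge\dots\ge n_{L+1}$. Independently for $\ell=1,\dots,L$, average $\lceil n_\ell\rceil$ independent copies of $G_\ell-G_{\ell-1}$. The sum of these averages is unbiased for $\mathbb EY^2$. Each copy costs at most $4c_\ell$, and $n_\ell c_\ell=\varepsilon^{-2}\mu_\ell H_L$ by (2). This proves the cost bound.

By (3),

$$R_\ell:=\|X^2-G_{\ell-1}\|^2\le2\mathbb E[X^4;|X|>t_\ell]+32\cdot4^{-\ell}t_\ell^2.$$

The variance is therefore at most

$$\sum_{\ell=1}^L\frac{2(R_\ell+R_{\ell+1})}{n_\ell}\le4\sum_{\ell=1}^{L+1}\frac{R_\ell}{n_\ell}\le\frac{8\varepsilon^2}{\kappa}\,\mathbb E\Big[X^4\sum_{t_\ell<|X|}t_\ell^{p-4}\Big]+128\varepsilon^2\sum_{\ell=1}^{L+1}\mu_\ell.$$

By (5) and the moment bound, this is at most $C\varepsilon^2$. ∎

The products in (4) can have large variance when the model error is concentrated where $|Y|$ is large. We therefore compute $Y$ first and use it to decide whether to run the finer models.

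**Lemma 3.3.** *The sum in (4) has an unbiased estimator with variance at most $\varepsilon^2$ and expected cost at most $C\varepsilon^{-2}(A_L+H_L)+11\sum_{\ell\le2L}c_\ell$.*

*Proof.* Fix $L<\ell\le2L$. Draw an input pair and compute $Y$. With probability $Y^2/t_*^2$, evaluate levels $\ell$ and $\ell-1$ at this pair and return

$$W_\ell=t_*^2(X_\ell-X_{\ell-1})/Y.$$

Otherwise return $W_\ell=0$. Then $\mathbb EW_\ell=\mathbb E[Y(X_\ell-X_{\ell-1})]$ and

$$\mathbb EW_\ell^2\le t_*^2\|X_\ell-X_{\ell-1}\|^2\le9t_*^24^{-\ell}=:v_\ell.$$

Since $\mathbb EY^2\le9/4$, one draw has expected cost at most $e_\ell:=2c_L+9c_\ell/t_*^2\le11c_\ell$.

Put $\Lambda=\sum_{\ell=L+1}^{2L}\sqrt{v_\ell e_\ell}$. Average $\lceil\varepsilon^{-2}\Lambda\sqrt{v_\ell/e_\ell}\rceil$ independent draws at each level, and add the averages. The variance is at most $\varepsilon^2$, and the expected cost is at most $\varepsilon^{-2}\Lambda^2+\sum e_\ell$. Finally, (2) gives

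$$\Lambda\le\sum_{\ell=L+1}^{2L}2^{-\ell}\big(3t_*\sqrt{2c_L}+9\sqrt{c_\ell}\big)\le3\sqrt{2H_L}+9\sqrt{A_L}.\qquad∎$$

**Theorem 3.4.** *For every $L\ge1$, there is an algorithm for $Q$ on $\mathcal F$ with*

$$\operatorname{err}(\mathcal A)\le C\varepsilon,\qquad\operatorname{cost}(\mathcal A)\le C\varepsilon^{-2}(A_L+H_L).$$

*Proof.* Insert the estimators of Lemmas 3.2 and 3.3 into (4). For $\ell\le2L$ we have $4^{-\ell}\ge\varepsilon^2$, so $\sum_{\ell\le2L}c_\ell\le\varepsilon^{-2}A_L$. This proves the claim for every $T_u$. The quantity $V_j$ is a difference of two of these. ∎

**3.2. A lower bound for all algorithms.** We construct random models from hidden bits. A bit at level $\ell$ is visible only to models of accuracy $2^{-\ell}$ or better.

Let $S$ be a finite set of levels such that $c_{\ell'}\ge2c_\ell$ whenever $\ell<\ell'$ belong to $S$. Fix $\pi_\ell\in(0,1/4]$ for $\ell\in S$. For $x\in[0,1]^S$, let $\mathbb E_x$ refer to independent bits $\xi=(\xi_\ell)_{\ell\in S}$ with means $\pi_\ell(1+x_\ell)$. Obtain $\xi^{(k)}$ from $\xi$ by setting to zero the bits with $2^{-\ell}<\eta_k$.

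Call $a:\{0,1\}^S\to[0,\infty)$ *admissible* if, for every $x$ and every $k$ with $\eta_k>0$,

$$\mathbb E_x\big[(a(\xi)-a(\xi^{(k)}))^2\big]<\eta_k^2,$$

and if, for every $x$,

$$q(x):=\mathbb E_x[a(\xi)^2]<1,\qquad\mathbb E_x[a(\xi)^p]<\kappa.$$

**Lemma 3.5.** *Suppose $a$ is admissible and $\partial q/\partial x_\ell\ge b_\ell\ge\Delta>0$ on $[0,1]^S$ for all $\ell\in S$. Every algorithm for $Q$ with $\operatorname{err}(\mathcal A)\le\Delta/16$ satisfies*

$$\operatorname{cost}(\mathcal A)\ge\frac{\Gamma^2}{132\Delta^2},\qquad\Gamma=\sum_{\ell\in S}b_\ell\sqrt{c_\ell/\pi_\ell}.$$

*Proof.* Divide the range of $z(j)$ into $N$ equal cells. Let $r(z)$ be $1$ on the left half of each cell and $-1$ on the right half. Give cell $i$ an independent copy $\xi_i$ of $\xi$, and on that cell set

$$f^{(k)}(z)=r(z)\,a(\xi_i^{(k)}).$$

These models have mean zero and depend only on $z(j)$, so $Q=N^{-1}\sum_ia(\xi_i)^2$.

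The quantities constrained in Definition 2.1 are likewise averages of bounded independent variables, and $f^{(k)}=f$ when $\eta_k=0$. By compactness, the admissibility inequalities hold with a margin that is uniform in $x$. Chebyshev's inequality thus gives an $N$ such that, for every $x$, with probability at least $7/8$ the tuple lies in $\mathcal F$ and $|Q-q(x)|<\Delta/4$. Fix this $N$.

Suppose $\operatorname{cost}(\mathcal A)\le B$, with $0<B<\infty$. Abort the algorithm before any evaluation that would take its cost above $16B$. On a tuple in $\mathcal F$, an abort has probability at most $1/16$. The original algorithm errs by more than $\Delta/4$ with probability at most $1/16$. So, for every $x$, the stopped algorithm returns $\hat Q$ with

$$\mathbb P_x\big(|\hat Q-q(x)|<\Delta/2\big)\ge3/4.\tag{6}$$

When model $k$ is evaluated in a cell, record all bits of that cell with $\eta_k\le2^{-\ell}$. They determine the returned value. Their levels satisfy $c_\ell\le w_k$, so the corresponding $c_\ell$ sum to at most $2w_k$.

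Let $\nu_\ell$ be the expected number of distinct level-$\ell$ bits recorded under $x=0$. Then $\sum c_\ell\nu_\ell\le32B$. Increase these numbers slightly so that they are positive and $\sum c_\ell\nu_\ell\le33B$. Now choose

$$D=\sum_{\ell\in S}\frac{b_\ell^2}{\pi_\ell\nu_\ell},\qquad x_\ell=\frac{\Delta b_\ell}{\pi_\ell\nu_\ell D}.$$

We have $\sum b_\ell x_\ell=\Delta\le\min b_\ell$. Hence $x\in[0,1]^S$ and $q(x)-q(0)\ge\Delta$.

The transcript consists of the random seed and the recorded bits, and it has a bounded number of steps. By (6), its laws $P_0$ and $P_x$ have total variation distance at least $1/2$. Pinsker's inequality gives $\operatorname{KL}(P_0\|P_x)\ge1/2$.

Given the past, each newly recorded bit has its original Bernoulli law. The divergence contributed by one level-$\ell$ bit is at most its chi-squared divergence,

$$\frac{\pi_\ell^2x_\ell^2}{\pi_\ell(1+x_\ell)\,(1-\pi_\ell(1+x_\ell))}\le2\pi_\ell x_\ell^2.$$

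The chain rule therefore yields

$$\tfrac12\le\operatorname{KL}(P_0\|P_x)\le2\sum\nu_\ell\pi_\ell x_\ell^2=2\Delta^2/D.$$

By Cauchy–Schwarz, $\Gamma^2\le D\sum c_\ell\nu_\ell\le132\Delta^2B$. ∎

We apply the lemma twice, once with small widespread model errors and once with rare large ones.

**Theorem 3.6.** *For every $L\ge1$, every algorithm for $Q$ on $\mathcal F$ with $\operatorname{err}(\mathcal A)\le\varepsilon/128$ satisfies*

$$\operatorname{cost}(\mathcal A)\ge C^{-1}\varepsilon^{-2}(A_L+H_L).$$

*Proof.* Form $S_n\subseteq\{1,\dots,n\}$ by keeping level $1$, and then each level whose cost is at least twice that of the last level kept. If $s\le\ell$ is the last level kept up to $\ell$, then $c_\ell<2c_s$. Consequently, for $\alpha>0$ and $0<\beta<1$,

$$\sum_{\ell=1}^n(\beta^\ell c_\ell)^\alpha\le\frac{2^\alpha}{1-\beta^\alpha}\sum_{s\in S_n}(\beta^sc_s)^\alpha.\tag{7}$$

In both applications, take $\Delta=\varepsilon/8$.

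*The term $A_L$.* Let $S=S_{2L}$, $\pi_\ell=1/4$, and

$$a(\xi)=\tfrac12\Big(1+\sum_{\ell\in S}2^{-\ell}\xi_\ell\Big)\in[\tfrac12,1).$$

For $\eta_k>0$, removing the bits with $2^{-\ell}<\eta_k$ changes $a$ by less than $\eta_k$. Thus $a$ is admissible. Switching bit $\ell$ on raises $a^2$ by at least $2^{-\ell-1}$, so we may take $b_\ell=2^{-\ell}/8\ge\Delta$. By (7),

$$\Gamma=\tfrac14\sum_{\ell\in S}2^{-\ell}\sqrt{c_\ell}\ge\sqrt{A_L}/C.$$

*The term $H_L$.* Let $S=S_L$ if $p>4$, and $S=\{L\}$ otherwise. Then $\sum_{\ell\in S}\mu_\ell\ge1/C$, by (7) in the first case and trivially in the second. Set

$$h_\ell=\max\{1,t_\ell\},\qquad\pi_\ell=4^{-\ell-1}h_\ell^{-2},\qquad a(\xi)=\max_{\ell\in S}h_\ell\xi_\ell.$$

Bit $\ell$ is on with probability at most $2\pi_\ell$. Bounding maxima by sums gives $q(x)\le1/6$ and

$$\mathbb E_x[a^p]\le\tfrac12\sum_{\ell\in S}(4^{-\ell}+\kappa\mu_\ell)<\kappa,\qquad
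\mathbb E_x\big[(a(\xi)-a(\xi^{(k)}))^2\big]\le\tfrac12\sum_{2^{-\ell}<\eta_k}4^{-\ell}\le\tfrac23\eta_k^2.$$

Thus $a$ is admissible. Switching bit $\ell$ on never lowers $a^2$. It raises $a^2$ by $h_\ell^2$ when all other bits are off, which has probability at least $5/6$. We may therefore take $b_\ell=4^{-\ell}/8\ge\Delta$. By (2),

$$\Gamma=\tfrac14\sum_{\ell\in S}2^{-\ell}h_\ell\sqrt{c_\ell}\ge\tfrac14\sqrt{H_L}\sum_{\ell\in S}\mu_\ell\ge\sqrt{H_L}/C.$$

Taking the larger of the two bounds from Lemma 3.5 proves the theorem. ∎

The bounds extend to the normalized indices when the denominator is bounded away from zero.

**Corollary 3.7.** *Let $d\ge2$, and restrict $\mathcal F$ to $V\ge1/4$. Theorems 3.4 and 3.6 hold for each of $V,V_j,T_j,s_j,s_j^t$, with $128$ replaced by $512$.*

*Proof.* For the upper bound, use

$$\Big|\frac{\hat Q}{\max\{\hat V,1/4\}}-\frac QV\Big|\le4|\hat Q-Q|+4|\hat V-V|.$$

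For the lower bound, take a tuple in the one-input class, with high-fidelity variance $v$. Define

$$\tilde f^{(k)}(z)=\tfrac12\big(f^{(k)}(z(j))+r(z(i))\big),$$

where $i\ne j$ and $r$ is a fixed mean-zero sign function. This tuple lies in the restricted class. It has $V=(1+v)/4$, $V_j=T_j=v/4$, and $s_j=s_j^t=v/(1+v)$. In each case, $v\in[0,1]$ is a $4$-Lipschitz function of the target. Project the estimate onto the target's range, invert, and apply Theorem 3.6 with $d=1$. ∎

On this restricted class, $1-\rho_{1,k}^2\le4\eta_k^2$. For small $\eta_k$, the lower bound therefore concerns highly correlated models.

**3.3. The cost of unbiasedness.** The accuracy guarantee emphasized in [18] is unbiasedness for $V$, $V_j$, and $T_j$. Its cost is governed by the increasing limit $H_\infty=\lim_{L\to\infty}H_L$, which is finite exactly when $p\ge4$.

**Theorem 3.8.** *For $p\ge4$, the infimum of $\operatorname{err}(\mathcal A)^2\operatorname{cost}(\mathcal A)$ over finite-cost algorithms unbiased for $Q$ on $\mathcal F$ lies between $H_\infty/C$ and $CH_\infty$. For $p<4$, no such algorithm has finite error.*

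*Proof.* Let an unbiased algorithm have finite error $e$ and cost $B$. An average of at most $1+(128e/\varepsilon)^2$ independent runs has error at most $\varepsilon/128$. Theorem 3.6 gives $(\varepsilon^2+128^2e^2)B\ge H_L/C$. Letting $L\to\infty$ proves the lower bound and the claim for $p<4$.

For the upper bound, fix $L$ so large that $X_L=X$ almost surely. If $p=4$, average copies of $X_L^2$. If $p>4$, use the construction in Lemma 3.2 with $G_L=X_L^2$, so that $R_{L+1}=0$. Replace $\varepsilon$ in $n_\ell$ by a free parameter $e$. The resulting estimator is unbiased for $T_u$, with variance at most $Ce^2$ and cost at most $4e^{-2}H_L+4\sum_{\ell\le L}c_\ell$. Let $e\to0$. ∎

Multilevel methods usually accept some bias by stopping at a finest model. This does not remove the obstruction.

**Corollary 3.9.** *Let $p\ge4$. Suppose that, for some fixed $k$, an algorithm has expectation $Q(f^{(k)})$ on all of $\mathcal F$. If its error for $Q(f)$ is at most $\varepsilon$, then its cost is at least $C^{-1}\varepsilon^{-2}H_{2L}$.*

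*Proof.* Let $r$ be a mean-zero sign function of $z(j)$. Take $f^{(k)}=(1+\eta_k)r$ and all other models equal to $r$. The bias is at least $2\eta_k$, so $\eta_k\le2^{-2L}$. Replacing $\eta_k$ by zero therefore leaves $c_1,\dots,c_{2L}$ unchanged. On the resulting subclass, the algorithm is unbiased for $Q(f)$. The limiting tail factor of that subclass is at least $H_{2L}$, and Theorem 3.8 applies. ∎

The corollary covers every fixed-weight multilevel or control variate estimator built from unbiased single-model estimators, whatever its allocation.

**3.4. Model management.** We now examine the allocation recommended in [18]. Let $p\ge4$, $K=2$, and $\omega=w_2/w_1\le1$. For $1/\sqrt2<\rho<1$, let $\mathcal G_\rho$ be the class of pairs with unit variances, correlation exactly $\rho$, and $\|f^{(k)}-\mathbb Ef^{(k)}\|_p\le2$ for both models.

Write $\eta=\sqrt{1-\rho^2}$. With budget $B$, the recommended estimator and sample sizes are

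$$\hat V_{\rm mf}=\hat V^{(1)}_{m_1}+\rho\big(\hat V^{(2)}_{m_2}-\hat V^{(2)}_{m_1}\big),\qquad m_1=\frac{B}{w_1(1+\rho\sqrt\omega/\eta)},\qquad m_2=\frac{\rho\,m_1}{\eta\sqrt\omega}.\tag{8}$$

Here $\hat V_m^{(k)}$ is the unbiased sample variance of model $k$ on the first $m$ points of a common independent sample. We assume $m_1\ge2$ and round both sizes down. Plain Monte Carlo guarantees variance at most $Cw_1/B$ on $\mathcal G_\rho$.

**Theorem 3.10.** *Under these assumptions,*

$$\frac{\eta^{2\theta}+\eta^{2\theta-1}\sqrt\omega}{\sqrt2}\ \le\ \frac B{w_1}\sup_{\mathcal G_\rho}\operatorname{Var}[\hat V_{\rm mf}]\ \le\ C\big(\eta^{2\theta}+\eta^{2\theta-1}\sqrt\omega+\omega\big).$$

*For $p\ge6$, the middle expression is bounded uniformly in $\rho$, $\omega$, and $B$. For $4\le p<6$ and fixed $\omega$, it tends to infinity as $\rho\to1$.*

*Proof.* Let $X$ and $X'$ be the normalized differences of the two models for $u=\mathcal I$. Then $\|X-X'\|^2=2(1-\rho)\le2\eta^2$. Since $1/2-1/p=\theta/2+(1-\theta)/p$, Hölder's inequality gives

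$$\|X^2-X'^2\|\le\|X+X'\|_p\,\|X-X'\|^{\theta}\,\|X-X'\|_p^{1-\theta}\le C\eta^\theta.$$

As $1-\rho\le\eta^2$, we also have $\|X^2-\rho X'^2\|\le C\eta^\theta$.

The estimator is a sum of two U-statistics of order two. They have kernels $X^2-\rho X'^2$ and $\rho X'^2$, and sample sizes $m_1$ and $m_2$. Such a statistic on $m$ points has variance at most $2/m$ times that of its kernel [8]. Hence $\operatorname{Var}[\hat V_{\rm mf}]\le C(\eta^{2\theta}/m_1+1/m_2)$. Substituting (8) and using $\eta\le\eta^{2\theta-1}$ proves the upper bound.

For the lower bound, realize two independent symmetric variables $r$ and $\phi$ as functions of $Z$. Let $r=\pm1$. Let $|\phi|=\pi^{-1/2}$ with probability $\pi=\eta^{2p/(p-2)}$, and let $\phi=0$ otherwise. Since $\|\phi\|=\|\eta\phi\|_p=1$, the pair

$$f=\rho r+\eta\phi,\qquad f^{(2)}=r$$

belongs to $\mathcal G_\rho$. Moreover,

$$\operatorname{Var}[f^2]=4\rho^2\eta^2+\eta^4(\pi^{-1}-1)\ge\eta^{2\theta}.$$

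Because $r^2=1$, each sample point $z_i$ with $i\le m_1$ satisfies

$$\mathbb E[\hat V_{\rm mf}\mid z_i]-1=(f(z_i)^2-1)/m_1.$$

These projections are orthogonal, so $\operatorname{Var}[\hat V_{\rm mf}]\ge\eta^{2\theta}/m_1$. Substituting (8) proves the lower bound. Finally, $2\theta\ge1$ exactly when $p\ge6$. ∎

*Remark.* The lower bound holds with any fixed control variate coefficient in place of $\rho$. The failure comes from the sample sizes: as the correlation improves, (8) takes too few high-fidelity samples to resolve the tail.

## 4. Analytical examples

We evaluate the bounds for a single surrogate and for a hierarchy of discretizations.

**4.1. One inexpensive surrogate.** Let $K=2$ and $\eta_2=\eta$. We first show that the screening in Lemma 3.3 cannot be replaced by better postprocessing of a fixed design.

**Proposition 4.1.** *Let $\eta^2\le\varepsilon\le\eta/2$. Suppose an algorithm chooses its high-fidelity points using only its random seed. If it estimates $Q$ on $\mathcal F$ with error at most $\varepsilon/3$, then its expected number $n$ of such points satisfies*

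$$n\ge\tfrac12\,\kappa^{1-\theta}\Big(\frac{2\eta}{3\varepsilon}\Big)^{2p/(p-2)},$$

*even if it is subsequently given the entire surrogate.*

*Proof.* Put $\lambda=\varepsilon/(2\eta)\in[\eta/2,1/4]$ and $\pi=\kappa^{\theta-1}(3\lambda)^{2p/(p-2)}\le1$. View the range of $z(j)$ as a circle, and choose a uniformly random arc of length $\pi$. Let $\phi=\pm\pi^{-1/2}$ on its two halves, and let $\phi=0$ elsewhere. Then $\operatorname{Var}[\phi]=1$ and $\mathbb E|3\lambda\phi|^p=\kappa$.

Take $f^{(2)}=\lambda\phi$, and let $f$ be either $\lambda\phi$ or $(\lambda+\eta)\phi$. Both pairs lie in $\mathcal F$, because $\lambda+\eta\le3\lambda<1$. Their values of $Q$ differ by at least $2\lambda\eta=\varepsilon$.

If $n\pi\le1/2$, the high-fidelity points all miss the arc with probability at least $1/2$. On this event the two outputs agree, so their squared errors sum to at least $\varepsilon^2/2$. Some pair then has mean-squared error at least $\varepsilon^2/8>\varepsilon^2/9$, a contradiction. ∎

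Now take $p=4$, $w_2\le w_1$, and $\eta=2^{-J}$ with $J\ge1$. For $\varepsilon<\eta$,

$$\tfrac14\eta^2w_1\le A_L\le(\sqrt{w_2}+\eta\sqrt{w_1})^2,\qquad H_L=\begin{cases}\kappa w_2,&\varepsilon\ge\eta^2,\\ \kappa w_1,&\varepsilon<\eta^2.\end{cases}$$

Letting $w_2\to0$ gives Table 1. Plain Monte Carlo attains every entry of order $\kappa/\varepsilon^2$.

**Table 1.** *Order of the number of high-fidelity runs for error of order $\varepsilon$, with $p=4$ and a free surrogate.*

| Method | $\eta^2\le\varepsilon\le\eta/2$ | $\varepsilon<\eta^2$ |
|---|---|---|
| Control variate estimator of the mean | $\eta^2/\varepsilon^2$ | $\eta^2/\varepsilon^2$ |
| Best algorithm for $Q$ | $\eta^2/\varepsilon^2$ | $\kappa/\varepsilon^2$ |
| Best fixed high-fidelity design for $Q$ | at least $\kappa\eta^4/\varepsilon^4$ | $\kappa/\varepsilon^2$ |
| Best unbiased algorithm for $Q$ | $\kappa/\varepsilon^2$ | $\kappa/\varepsilon^2$ |

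The minimax error thus has a plateau. Theorem 3.4 with $L=J$ reaches error of order $\eta^2$ after order $\eta^{-2}$ runs. Theorem 3.6 with $L=J+1$ shows that the error stays of that order until order $\kappa\eta^{-4}$ runs have been made. From then on, plain Monte Carlo is optimal up to constants.

**4.2. A hierarchy of discretizations.** Suppose $c_\ell=2^{\gamma\ell}$ for $\ell\le2L$, with $\gamma>0$. Our constants do not depend on $K$, so the hierarchy may deepen as $\varepsilon$ decreases. Sum the geometric series in Definition 2.2. For fixed $p,\kappa,\gamma$, and up to logarithmic factors, the optimal cost is

$$\varepsilon^{-\max\{2,\ \gamma,\ 2+\gamma/2-\theta\}}.$$

The exponent exceeds the multilevel exponent $\max\{2,\gamma\}$ for the mean exactly when $2\theta<\gamma<4-2\theta$.

For $p\ge4$, the estimators covered by Corollary 3.9 have exponent at least $2+\gamma-2\theta$. This is strictly worse than optimal whenever $\gamma>2\theta$. Table 2 gives four cases.

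**Table 2.** *Worst-case cost exponents on $\mathcal F$.*

| $p$ | $\gamma$ | Multilevel mean | Optimal for $Q$ | Conventional telescoping for $Q$ |
|---|---|---|---|---|
| 4 | 2 | 2 | 3 | at least 4 |
| 4 | 4 | 4 | 4 | at least 6 |
| 6 | 2 | 2 | 5/2 | at least 3 |
| 6 | 3 | 3 | 3 | at least 4 |

## 5. Conclusions

Under mean-square bounds on the surrogate errors and a moment bound on the output, the cost of estimating the variance or one effect variance to order $\varepsilon$ is of order $\varepsilon^{-2}(A_L+H_L)$. The same holds for a Sobol' index when $d\ge2$ and $V\ge1/4$. In general, attaining this cost requires both a small bias and the use of model outputs to choose the expensive runs. For two standardized models, the mean-optimal allocation retains the order of the Monte Carlo guarantee when sixth moments are bounded, and it can lose that guarantee under any lower moment bound with $p\ge4$.

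These are worst-case statements, and they do not conflict with the speedups measured in [18]. Smoothness, or control of the surrogate errors in stronger norms, can exclude the hard instances. The optimal estimator requires the bounds in Definition 2.1 as inputs, and we have not optimized its constants or tested it numerically.
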